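\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{On Conditions for Consensus Without a Common Coordinate Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The general convergence theorems for nonlinear consensus dynamics assume that all agents respect one common hull. We prove a converse for agents which apply the same continuous memoryless rule, each in a private frame with its own origin, axes and unit. If the rule leads to consensus for any number of agents, all frames and all uniformly rooted networks, then it never leaves the convex hull of the observed positions. For coordinatewise rules this forces monotonicity in the plane and linearity from dimension three on. In three dimensions the coordinatewise median and midrange even diverge exponentially on suitable switching bidirectional networks, with constant and almost aligned frames. For a fixed topology, an affine equivariant coordinatewise rule, time-dependent frames and large dimension, we show that consensus is equivalent to the existence of a quadratic certificate. Under all-to-all communication, the midrange rule gathers $n$ agents in all dimensions and all frames if and only if $n\le 6$.
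\end{abstract}

\section{Introduction}
\label{sec:intro}
This note concerns discrete-time consensus dynamics in $\R^d$, as they occur in distributed computing, in the rendezvous of mobile robots and in opinion formation. The general convergence theorems for nonlinear dynamics rest on a hull which cannot grow. Moreau \cite{Moreau} and Krause \cite{Krause} use the convex hull of the positions. Angeli and Bliman \cite{AB} and Lorenz and Lorenz \cite{LL} admit other hulls, notably the smallest box with edges parallel to given axes. Boxes cover the simplest way to obtain a protocol in $\R^d$, which is to apply a scalar mean to each coordinate. These theorems give sufficient conditions on the updating maps, and Lorenz and Lorenz point out the lack of sharp ones.

A box is a common hull only if the agents agree on the axes. Such an agreement is itself a consensus, and the standard model of mobile robots \cite{SY} does not provide it. We therefore let every agent evaluate the rule in a frame of its own, and ask which rules still work. No errors are involved: each agent observes and moves exactly, and weighted arithmetic means do not notice the frames at all.

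Our main theorem says that the convex hull condition is then \emph{necessary}. A continuous memoryless rule which reaches consensus for all frames and all uniformly rooted networks must be averaging. For coordinatewise rules the consequences depend on the dimension. On the line every strict mean works, in the plane the means must be monotone, and from dimension three on they must be linear. For affine equivariant means which move a pair of agents part of the way towards each other, a violation leads to exponential divergence, even with bidirectional links and almost aligned frames. We also give necessary and sufficient conditions for fixed topologies in large dimension.

The results are stated in Section~\ref{sec:results} and related to earlier work in Section~\ref{sec:comparison}. Section~\ref{sec:examples} contains examples, among them explicit divergent systems of seven and of twenty agents. The proofs are in Appendix~\ref{app:proofs}.

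\section{Convergence results}
\label{sec:results}
Agents $1,\dots,n$ have positions $x^i(t)\in\R^d$, which form the \emph{profile} $x(t)$. A profile is a \emph{consensus} if all positions coincide. We write $\conv x$ and $\diam x$ for the convex hull and the diameter of the positions, and $\one$ for a vector of ones.

A \emph{rule} is a sequence $F=(F_k)_{k\ge1}$ of continuous maps $F_k:(\R^d)^k\to\R^d$ with $F_1=\mathrm{id}$. The first argument is the agent's own position, so an agent which observes nobody stays where it is. A \emph{frame} is a similarity $g(p)=sUp+b$ with $s>0$, $U$ orthogonal and $b\in\R^d$. Evaluated in this frame, the rule becomes
\[
F_k^g(a^1,\dots,a^k)=g\bigl(F_k(g^{-1}(a^1),\dots,g^{-1}(a^k))\bigr).
\]
A \emph{topology} gives each agent an ordered, possibly empty list of distinct other agents, which it \emph{reads}. The order is irrelevant for rules which are symmetric in the neighbors. A \emph{network} is a sequence of topologies. If agent $i$ has the frame $g_i$ and reads $j_2,\dots,j_k$ at time $t$, then
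\begin{equation}
x^i(t+1)=F_k^{g_i}\bigl(x^i(t),x^{j_2}(t),\dots,x^{j_k}(t)\bigr).
\label{eq:dyn}
\end{equation}
Frames are constant in time unless we say otherwise.

Draw an arc from $j$ to $i$ when $i$ reads $j$. A network is \emph{bidirectional} if at each time every arc comes with its reverse. It is \emph{uniformly rooted} if there is $T$ such that the union of the graphs of any $T$ consecutive steps has a node from which all nodes can be reached. This is the connectivity condition of \cite[Theorem 2]{Moreau}.

\begin{defn}
A rule is \emph{frame-proof} if for every $n$, all frames $g_1,\dots,g_n$ and every uniformly rooted network, each solution of \eqref{eq:dyn} converges to a consensus. It is \emph{averaging} if $F_k(a)\in\conv a$ for all $k$ and $a$. It is \emph{strict} if $F_k(a)$ is not a vertex of $\conv a$ unless $a$ is a consensus.
\end{defn}

Our main theorem assumes neither a hull nor any symmetry of the rule.

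\begin{thm}
\label{thm:main}
In every dimension, each frame-proof rule is averaging. A strict rule is frame-proof if and only if it is averaging.
\end{thm}

A rule is \emph{coordinatewise} if $F_k$ applies one continuous function $\phi_k:\R^k\to\R$ to each of the $d$ coordinates. We call $\phi_k$ a \emph{mean} if $\min z\le\phi_k(z)\le\max z$, \emph{monotone} if it is nondecreasing in each variable, and \emph{equivariant} if
\[
\phi_k(\alpha z+\beta\one)=\alpha\phi_k(z)+\beta\qquad\text{for all }\alpha,\beta\in\R .
\]
We use the same words for the rule if they apply to all $\phi_k$. For an equivariant rule only the axes $U$ of a frame matter. The median, the trimmed means and the midrange $\frac12(\min z+\max z)$ are monotone equivariant means. As usual, the median of an even number of values is the average of the middle two.

\begin{lem}
\label{lem:coord}
A coordinatewise rule is averaging if and only if every $\phi_k$ is
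\begin{enumerate}
\item a mean, in the case $d=1$;
\item equivariant and monotone, in the case $d=2$;
\item a weighted arithmetic mean, in the case $d\ge3$.
\end{enumerate}
\end{lem}

\begin{cor}
\label{cor:coord}
For $d\ge3$, a coordinatewise rule is frame-proof if and only if every $\phi_k$ is a weighted arithmetic mean with positive weights. For $d=2$, it is necessary that every $\phi_k$ is equivariant and monotone, and it is sufficient that every $\phi_k$ is equivariant and strictly increasing in each variable.
\end{cor}

One might suspect that the failures behind this corollary need one-way links or very different frames. The next theorem shows that neither is needed.

\begin{thm}
\label{thm:diverge}
Consider a coordinatewise rule of equivariant means with $0<\phi_2(0,1)<1$. Suppose that $d=2$ and some $\phi_k$ is not monotone, or that $d\ge3$ and some $\phi_k$ is not linear. Then the following holds for almost every triple $U_1,U_2,U_3$ of orthogonal matrices. There are finitely many agents, each with one of these three frames, a uniformly rooted bidirectional network, and a solution with
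\[
\diam x(t)\ge C\lambda^t\qquad\text{for all }t,
\]
where $C>0$ and $\lambda>1$.
\end{thm}

In particular, the three frames may be arbitrarily close to each other. For such rules the distinction is exact: in all other cases Lemma~\ref{lem:coord} shows that no solution leaves its initial convex hull.

We turn to topologies which do not change in time. Here some nonlinearity can be tolerated. For monotone rules on bidirectional topologies, it must be confined to the length of the step towards the arithmetic mean of the neighbors.

\begin{thm}
\label{thm:fixed}
Consider an equivariant monotone coordinatewise rule which is symmetric in the neighbors, and the condition
\begin{equation}
\phi_k(z)=z_1\quad\text{whenever}\quad z_1=\frac{z_2+\dots+z_k}{k-1}.
\label{eq:rest}
\end{equation}
If \eqref{eq:rest} holds for all $k\ge2$, then $\diam x(t)$ is bounded on every constant connected bidirectional topology, in every dimension and for all frames. If \eqref{eq:rest} fails for some $k$, then for every $d\ge(k-1)!$ there are such a topology, frames, and a solution $x(t)=\lambda^tx(0)$ with $\lambda>1$ which is not a consensus.
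\end{thm}

Finally, fix any topology on $n\ge2$ agents and an equivariant coordinatewise rule, and let the frames change in time. Let $f^i:\R^n\to\R$ be the update of agent $i$ in dimension one, and let $H=\{z\in\R^n:\sum_jz_j=0\}$.

\begin{thm}
\label{thm:quadratic}
In this setting, the following are equivalent for $d\ge n(n+1)/2$.
\begin{enumerate}
\item[(a)] Every solution in $\R^d$, with arbitrary time-dependent frames, converges to a consensus.
\item[(b)] No choice of frames takes a profile $x$ in $\R^d$, other than a consensus, in one step to $(g(x^1),\dots,g(x^n))$ with a similarity $g$ of ratio at least $1$.
\item[(c)] There are a quadratic form $V\ge0$ on $\R^n$ which vanishes exactly on $\R\one$, and quadratic forms $Q_i$ on $H\times\R$, such that $Q_i(z,f^i(z))\ge0$ for all $z\in H$ and
\begin{equation}
V(w)-V(z)+\sum_{i=1}^nQ_i(z,w_i)<0
\label{eq:cert}
\end{equation}
for all nonzero $(z,w)\in H\times\R^n$.
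\end{enumerate}
If they hold, then convergence is exponential in every dimension, at a rate independent of the dimension and of the frames.
\end{thm}

Condition (c) involves the scalar rule only. For all-to-all communication it reduces to a single number. Let $\bar x$ be the centroid of a profile and $\sigma(x)^2=\frac1n\sum_j|x^j-\bar x|^2$.

\begin{cor}
\label{cor:complete}
Let every agent read all others, let $\phi_n$ be equivariant and symmetric in all variables, and put
\[
\kappa=\max\{|\phi_n(z)|:z\in H,\ \sigma(z)=1\}.
\]
Then $\sigma(x(t))\le\kappa^t\sigma(x(0))$ in every dimension and for all time-dependent frames, and $\kappa<1$ implies convergence to consensus. For $d\ge n(n+1)/2$, some solution with time-dependent frames and $\sigma(x(0))>0$ attains equality for all $t$.
\end{cor}

\section{Comparison with the hull theorems and other earlier work}
\label{sec:comparison}
Moreau \cite[Theorem 2]{Moreau} assumes that every agent moves into the relative interior of its local convex hull. He then shows that uniform rootedness is necessary and sufficient for uniform convergence. Theorem~\ref{thm:main} is a converse in the other variable: it takes the networks as given and derives the hull condition from convergence.

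The sufficiency part of Theorem~\ref{thm:main} is close to Moreau's theorem, and we deduce it from the main theorem of Lorenz and Lorenz \cite{LL}. We need the following case. Suppose that each of finitely many continuous maps $f$ on profiles satisfies $\conv f(x)\subset\conv x$, and is \emph{proper}, meaning that the inclusion is strict unless $x$ is a consensus. Then every solution obtained by switching among these maps converges to a consensus.

The larger hulls of \cite{AB,LL} allow rules which leave the convex hull. Meng, Shi and Johansson \cite{MSJ} make explicit, in continuous time, that a shared compass permits the passage from convex hulls to boxes. Theorem~\ref{thm:main} shows that in our model this freedom is lost entirely when nothing about the frames is shared. Theorem~\ref{thm:diverge} shows that no positive tolerance on the compasses restores it for all networks. Relaxed hulls also appear in recent fault-tolerant agreement algorithms \cite{MS}. These are not required to work on all uniformly rooted networks, so there is no conflict.

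Instances of Lemma~\ref{lem:coord} are known. The change between dimensions two and three was observed for the midrange by Charron-Bost, F\"ugger and Nowak \cite{CFN}, and is familiar for the median from location theory \cite{PSS}. The additivity argument for $d\ge3$ is essentially that of Acz\'el and Wagner \cite{AW}. These are statements about a single step, and they leave open whether the dynamics converge. For linear cyclic pursuit it is known that turning the step by a fixed angle can cause divergence \cite{PF}. In the proof of Theorem~\ref{thm:main} we use, and reprove, a convexity property of planar sets which are closed under a fixed complex affine combination; see \cite{FGH}.

The proof of Theorem~\ref{thm:quadratic} passes to Gram matrices, as is done in the performance estimation of optimization methods \cite{THG}. Its conclusion resembles the exactness of the S-procedure for time-varying perturbations \cite{MT}. In our case the nonlinear functions $f^i$ are fixed and known, and the frames alone supply the convexity which makes the certificate necessary.

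Our results have the following limits. They do not treat rules with memory or discontinuous rules. We do not classify the averaging rules which are not strict (see Example~\ref{ex:octagon}), and we give no bound on the number of agents in Theorem~\ref{thm:diverge}. We do not claim that the dimensions in Theorems~\ref{thm:fixed} and \ref{thm:quadratic} are optimal.

\section{Examples and Counterexamples}
\label{sec:examples}
The first example separates the three cases of Lemma~\ref{lem:coord}.

\begin{ex}[Line, plane and space]
For $1<p<\infty$, let $\phi_k(z)$ be the number $m$ which minimizes $\sum_j|z_j-m|^p$. This mean is equivariant and strictly increasing, so the rule is frame-proof in the plane. For $p\ne2$ the mean $\phi_3$ is not linear, and Theorem~\ref{thm:diverge} gives exponential divergence in $\R^3$.

Now use the arithmetic mean for $k\ne3$, and
\[
\phi_3(z)=\tfrac13(2\min z+2\max z-\med z).
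\]
This value lies in the middle third of the range of $z$. So the rule is frame-proof on the line, and works in any dimension with a common frame. Since $\phi_3$ is not monotone, Theorem~\ref{thm:diverge} applies already in the plane.
\end{ex}

In the next two examples both the topology and the frames of the divergent solution are constant.

\begin{ex}[Medians on the dodecahedron]
Place twenty agents at the vertices of a regular dodecahedron on the unit sphere. Each reads its three neighbors and takes the coordinatewise median of the four positions. The neighbors of a vertex $p$ are $\frac{\sqrt5}{3}p+\frac23u_l$, where $u_1,u_2,u_3$ are unit vectors orthogonal to $p$ with sum zero. Give this agent the orthonormal axes $(p-\sqrt2u_l)/\sqrt3$. Up to the factor $1/\sqrt3$, along each axis it sees its own value $1$ and the values
\[
\frac{\sqrt5-2\sqrt2}{3},\qquad\frac{\sqrt5+\sqrt2}{3},\qquad\frac{\sqrt5+\sqrt2}{3}.
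\]
The median of the four is $\lambda=(3+\sqrt5+\sqrt2)/6>1.1$. Hence every agent moves from $p$ to $\lambda p$, and $x(t)=\lambda^tx(0)$.
\end{ex}

\begin{ex}[Six agents gather, seven need not]
\label{ex:seven}
Let every agent read all others and move to the center of the bounding box in its own frame. With a common frame this gives consensus in one step. If $z\in H$ and $\sigma(z)=1$, then $\max z\le\sqrt{n-1}$ and $\min z\le-\max z/(n-1)$, with equality when the $n-1$ smallest entries coincide. So the midrange has
\[
\kappa=\frac{n-2}{2\sqrt{n-1}}.
\]
For $n\le6$ this is less than $1$, and Corollary~\ref{cor:complete} gives consensus in every dimension and for all frames.

For $n\ge7$ we have $\kappa>1$. Take unit vectors $v_1,\dots,v_n\in\R^{n-1}$ with mutual inner products $-1/(n-1)$, and let $J(p,q)=(-q,p)$ on $\R^{n-1}\times\R^{n-1}$. Give agent $i$ the orthonormal axes
\[
e_j=n^{-1/2}\bigl(\sqrt{n-1}\,v_j,\,v_i\bigr)\quad\text{and}\quad Je_j,\qquad j\ne i.
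\]
The points $(v_l,0)$ have midrange $\kappa/\sqrt n$ along $e_j$, and $-\kappa/\sqrt{n(n-1)}$ along $Je_j$. These are the coordinates of $\kappa J(v_i,0)$. Since $J$ permutes the axes of every agent up to sign, it commutes with the update. Thus $x^i(t)=\kappa^tJ^t(v_i,0)$ is a solution. Seven agents in $\R^{12}$ diverge at the rate $5/\sqrt{24}$.
\end{ex}

The median behaves differently under all-to-all communication. Let $n=2h+1$, and let $z\in H$ with $\sigma(z)=1$ have median $m>0$. Then $h+1$ entries are at least $m$, and the others have sum at most $-(h+1)m$. Hence $n\ge(h+1)m^2+(h+1)^2m^2/h$, and equality is possible. This classical computation gives $\kappa^2=(n-1)/(n+1)$, so the median gathers any odd number of agents, whatever the dimension and the frames.

The last example shows that strictness cannot be omitted from Theorem~\ref{thm:main}, even for a rule which works with a common frame.

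\begin{ex}[A resting octagon]
\label{ex:octagon}
Let $\phi_k(z)$ be the point nearest to $z_1$ in the middle half of $[\min z,\max z]$. This rule is frame-proof on the line, and it is averaging in the plane by Lemma~\ref{lem:coord}. Place eight agents on a regular octagon. Each reads its two neighbors and has its axes at $45^\circ$ to its radius. Up to an affine change of scale, along each axis it sees its own value $0$ and the values $\pm1-\tan(\pi/8)$. Since $\tan(\pi/8)<\frac12$, nobody moves.
\end{ex}

\appendices
\section{Proofs}
\label{app:proofs}
We twice construct a network from a \emph{plan}. This is a finite list of moves, each of which is either one time step or the limit of an infinite sequence of steps. If a plan ends in an open set, then its infinite sequences can be truncated, the last one first, so that it still ends in this set. This follows from the continuity of the steps. The resulting finite sequence of topologies also works for all nearby initial profiles.

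Both constructions use the following lemma.

\begin{lem}
\label{lem:noset}
Let $K\subset\R^d$ be closed and convex with nonempty interior. Suppose that for every $u\ne0$ there are points $a^1,\dots,a^k,b$ such that $\ip ub>\max_j\ip u{a^j}$ and, for all $p\in\R^d$ and $s>0$,
\[
p+sa^1,\dots,p+sa^k\in K\quad\Longrightarrow\quad p+sb\in K.
\]
Then $K=\R^d$.
\end{lem}

\begin{IEEEproof}
Otherwise inflate a ball around an interior point until it meets the boundary of $K$, say at $p$. Let $u$ be the outer normal of the ball at $p$. A hyperplane which supports $K$ at $p$ also supports the ball, so $\ip u{q-p}\le0$ for all $q\in K$. Translate the points $a^j$ and $b$ together so that $\ip u{a^j}<0<\ip ub$ for all $j$. For small $s$, all $p+sa^j$ lie in the ball, while $p+sb\notin K$.
\end{IEEEproof}

We also fix affinely independent points $p^0,\dots,p^d$, and $r>0$ so small that every tuple in the compact set
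\[
\mathcal Q=\{(q^0,\dots,q^d):|q^j-p^j|\le r\text{ for all }j\}
\]
is affinely independent.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Suppose that $F$ is frame-proof but not averaging. We reach a contradiction in four steps.

\emph{1) Copying.} Let one agent read a second one, which reads nobody. This network is uniformly rooted, so the first agent converges to the position of the second, whatever its frame. We call this move \emph{copying}.

We claim that there are points $p,q$ with
\begin{equation}
0<|F_2(p,q)-q|<|p-q|.
\label{eq:pair}
\end{equation}
If not, the distance during copying can decrease only by dropping to zero. So copying in the standard frame is exact after finitely many steps. Start three agents with this frame at $(p,q,q)$, where $p\ne q$. Let agent 3 copy agent 1, then 1 copy 2, and then 2 copy 3. The result is $(q,p,p)$. Repetition gives a periodic solution on a uniformly rooted network which never reaches consensus. This proves the claim.

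\emph{2) Invariant sets are convex.} Call $K\subset\R^d$ \emph{invariant} if $F_k^g(K^k)\subset K$ for all $k$ and all frames $g$. Let $K$ be closed and invariant. By \eqref{eq:pair}, the triple $(q,p,F_2(p,q))$ is similar to a triple $(0,1,c)$ in $\C$ with $0<|c|<1$. Let $E$ be any affine plane in $\R^d$, identified isometrically with $\C$. (For $d=1$ take $E=\R$; then $c$ is real.) Put
\[
\Lambda=\{\lambda:v+\lambda(w-v)\in K\text{ for all }v,w\in K\cap E\}.
\]
Similar triples in $\R^d$ are related by a frame, so $c\in\Lambda$. The set $\Lambda$ is closed, and it is stable under products and under $\lambda\mapsto1-\lambda$. Let $m\to\infty$ along a sequence with $c^m/|c|^m\to1$, and put $N_m=\lceil|c|^{-m}\ln2\rceil$. Then
\[
\Lambda\ni(1-c^m)^{N_m}\longrightarrow\tfrac12 .
\]
So $K$ contains the midpoint of any two of its points. Being closed, it is convex.

\emph{3) Every point can be approximated.} A \emph{circuit} computes points from a tuple $q\in\mathcal Q$ by finitely many \emph{gates} $F_k^g$. Each gate is applied to entries of $q$ or to results of earlier gates. The closure $K$ of the set of points computable from $q$ is invariant by continuity. So it is convex, and it has interior points.

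By assumption, some $b=F_k(a)$ is strictly separated from $\conv a$. Rotating or reflecting this configuration, we can make any direction $u$ the separating one. Translations and dilations are frames too, so Lemma~\ref{lem:noset} gives $K=\R^d$.

Hence for each $q\in\mathcal Q$ there is a circuit with $d+1$ output gates, the $j$th of which has its result at distance less than $r$ from $p^j$. The same circuit serves a neighborhood of $q$. Thus finitely many circuits serve all of $\mathcal Q$.

\emph{4) The network.} Take $d+1$ \emph{keepers}, numbered $0,\dots,d$, with the standard frame. For each gate $F_k^g$ of each of the finitely many circuits, take $k$ \emph{workers} with the frame $g$. Let $\mathcal X$ be the compact set of profiles in which keeper $j$ is within $r$ of $p^j$ and all workers are within $r$ of $p^0$. It contains no consensus. For $x\in\mathcal X$ use the following plan, in which agents not mentioned read nobody.
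\begin{itemize}
\item The workers read all other agents once.
\item A circuit which serves the positions of the keepers is executed gate by gate. The workers of a gate copy its inputs. Then the first of them reads the others once, and holds the result.
\item The keepers read all other agents once, and then copy the outputs of the circuit.
\item The workers copy keeper $0$.
\end{itemize}
The plan ends in the interior of $\mathcal X$. After truncation it is a finite sequence of topologies, with complete union graph, which takes a neighborhood of $x$ into $\mathcal X$. By compactness, finitely many such sequences suffice for all $x\in\mathcal X$. Concatenating them gives a uniformly rooted network and a solution which returns to $\mathcal X$ infinitely often. So $F$ is not frame-proof, a contradiction.

\emph{Sufficiency.} Let $F$ be strict and averaging. Fix the frames and a uniformly rooted network with window length $T$. Suppose that $\conv x(t)$ stays equal to a polytope with distinct vertices $v,v'$ for $(n-1)T$ steps. Let $I_v(t)$ be the set of agents at $v$, which is nonempty. If $i\in I_v(t+1)$, then $v$ lies in the local convex hull of $i$ at time $t$ and is a vertex of it. By strictness, $i$ and all agents it reads belong to $I_v(t)$. Hence $I_v$ cannot grow, and it loses every member which reads an agent outside it. The same holds for $I_{v'}$.

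At the start of a window, one of these two disjoint sets does not contain the root of the window. Some arc of the window enters this set, so the set shrinks. Thus $|I_v|+|I_{v'}|$ drops at least $n-1$ times while staying between $2$ and $n$, which is impossible. So the maps of blocks of $(n-1)T$ steps are proper. They are continuous and finite in number, and the theorem of \cite{LL} quoted in Section~\ref{sec:comparison} gives consensus along the ends of the blocks. Since the hulls are nested, the whole solution converges.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:coord}]
Write $\phi=\phi_k$. By separation, $F_k$ takes its values in the convex hull of its arguments if and only if
\begin{equation}
\sum_{l=1}^du_l\,\phi(z^l)\le\max\Bigl(\sum_{l=1}^du_lz^l\Bigr)
\label{eq:support}
\end{equation}
for all $u\in\R^d$ and $z^1,\dots,z^d\in\R^k$. For $d=1$ this says that $\phi$ is a mean. For $d\ge2$, the choice $z^2=\alpha z^1+\beta\one$ and $u=\pm(\alpha,-1,0,\dots)$ gives equivariance, and $u=(1,-1,0,\dots)$ gives monotonicity. For $d\ge3$, the choice $z^3=z^1+z^2$ and $u=\pm(1,1,-1,0,\dots)$ also gives additivity. So $\phi$ is a weighted arithmetic mean, and such a mean clearly satisfies \eqref{eq:support}.

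It remains to prove sufficiency for $d=2$. Let $M$ be the right side of \eqref{eq:support}. Then
\begin{equation}
u_1z^1\le M\one-u_2z^2
\label{eq:plane}
\end{equation}
in each entry. Applying a monotone equivariant $\phi$ gives \eqref{eq:support}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:coord}]
Apart from the positivity of the weights, necessity follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:coord}. Suppose that the $j$th weight of $\phi_k$ is zero, and place two groups of $k$ agents at two different points. If $j=1$, let each agent read $k-1$ members of the other group. Then the groups exchange places in every step. If $j>1$, let each agent take its $j$th argument from the other group and the remaining ones from its own. Then nobody moves. In both cases, cycling through all such choices gives a uniformly rooted network.

Positive weights give a strict rule. Now let $d=2$ and let $\phi_k$ be strictly increasing. Let $v$ be a vertex of $\conv a$, where $a$ is not a consensus, and choose $u$ so that $v$ is the only maximizer of $\ip u\cdot$ on $\conv a$. For the coordinate rows $z^1,z^2$ of $a$, inequality \eqref{eq:plane} is then strict in some entry. Hence $\ip u{F_k(a)}<\ip uv$, and the rule is strict. In both cases Theorem~\ref{thm:main} applies.
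\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:diverge}]
On a bidirectional network an agent cannot be copied without being disturbed. Instead we send a small fraction of a large population far out, and use it to transport all the others. Write $\phi_2(z)=z_1+c(z_2-z_1)$ with $0<c<1$, and let $\phi=\phi_k$ be the mean from the hypothesis. It is not linear in either case, because linear means are monotone.

\emph{1) The frames.} Put $m=2$ if $d=2$, and $m=3$ otherwise. There are $z^1,\dots,z^m\in\R^k$ with
\begin{equation}
\sum_l\phi(z^l)>\max\Bigl(\sum_lz^l\Bigr).
\label{eq:bad}
\end{equation}
For $m=2$ take $z,-z'$, where $z\le z'$ and $\phi(z)>\phi(z')$. For $m=3$ take $z,z',-z-z'$, where $\phi(z)+\phi(z')>\phi(z+z')$. Such a pair exists because $\phi$ is odd and not additive.

For almost every triple of frames, any three coordinate subspaces of dimension $m-1$, one from each frame, meet only in $0$. Indeed, two random such subspaces almost surely share at most a line, and the third almost surely does not contain that line. Fix such a triple. Every $u\ne0$ then has at least $m$ nonzero coordinates in some frame $U_\tau$, say $u_1,\dots,u_m$. Let $a$ have the coordinate rows $z^l/u_l$ along these axes, and zero along the others. By \eqref{eq:bad},
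\begin{equation}
\ip u{F_k^{U_\tau}(a)}>\max_j\ip u{a^j}.
\label{eq:out}
\end{equation}

\emph{2) Populations and moves.} A \emph{team} consists of three agents, one with each frame. A \emph{population} is a positive measure on $\R^d$ with finite support and rational masses. For populations of equal total mass, write $\mu\reach\nu$ if the following holds for every $\eps>0$. For some positive integer $N$, the profile with $N\mu(\{p\})$ teams at each point $p$ is taken by finitely many bidirectional topologies to a profile which can be split into $N\nu(\{p\})$ teams for each $p$, with all members at distance less than $\eps$ from $p$. Teams may be regrouped.

Running copies side by side, we may replace $N$ by any multiple. Together with continuity, this shows that $\reach$ is transitive. The relation is preserved by sums and positive rational multiples of populations. By equivariance it is preserved by the maps $p\mapsto sp+b$ with $s\in\R$. It is also preserved when the atoms of $\nu$ converge while their masses stay fixed. We use two kinds of moves.

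\emph{Merging.} Let all pairs in a set of agents read each other in turn, again and again. One cycle acts by a doubly stochastic matrix with positive entries, so the agents converge to their centroid. Consequently, if $\mu=\sum_j\mu_j$, where the positive measure $\mu_j$ has rational total mass $m_j$ and centroid $q^j$, then
\begin{equation}
\mu\reach\sum_jm_j\delta_{q^j}.
\label{eq:merge}
\end{equation}
The individual masses of $\mu_j$ may be irrational. The decompositions with given $m_j$ form a rational polytope, so they can be approximated by rational ones.

\emph{Star move.} Given teams at $a^1,\dots,a^k$, connect their members with frame $U_\tau$ for one step by a bidirectional star, with its center in the first team. The center moves to $b=F_k^{U_\tau}(a)$, and the leaves move to $a^j+c(a^1-a^j)$. We may then join the center to the two idle members of team $j$, regroup the rest, and merge each team. This puts a team at
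\begin{equation}
\tfrac13(2a^j+b).
\label{eq:scout}
\end{equation}
Alternatively we may merge all $3k$ agents. The star move has displaced their centroid by
\begin{equation}
\frac1{3k}\Bigl(b-a^1-c\sum_j(a^j-a^1)\Bigr).
\label{eq:drift}
\end{equation}

\emph{3) A fraction of the agents can go anywhere.} Let the atoms of $\mu$ span $\R^d$ affinely. Let $K$ be the closure of the set of all atoms of all $\nu$ with $\mu\reach\nu$. By splitting $\mu$ into equal parts, any finitely many such atoms can be obtained at the same time. Applying the moves to small masses at these atoms shows that $K$ is convex and closed under the operations \eqref{eq:scout}. Choose $a$ as in \eqref{eq:out}, and $j$ with $\ip u{a^j}$ maximal. Then Lemma~\ref{lem:noset} gives $K=\R^d$. So for every bounded set there is $\omega$ with $\mu\reach\omega$ whose atoms contain this set in their convex hull.

\emph{4) A concentrated population can travel far.} Let $D$ be the set of all $v$ such that $\alpha\reach\delta_v$ for some population $\alpha$ with mass one and centroid $0$. It is closed under real multiples and midpoints, so it is a linear subspace. It contains the vectors \eqref{eq:drift}. As $\phi$ is not linear, there is $z$ with $\phi(z)\ne z_1+c\sum_j(z_j-z_1)$. Taking $a^j=z_je$ for each axis $e$ of $U_1$, we get $D=\R^d$.

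Fix $v$ and a corresponding $\alpha$, supported in the ball of radius $R>0$ around $0$. Let $\beta$ be the image of $\alpha$ under $p\mapsto p/M$, and let $\alpha_M$ be the convolution of $M$ copies of $\beta$. Since $\beta\reach\delta_{v/M}$, we have $\gamma*\beta\reach\gamma*\delta_{v/M}$ for every population $\gamma$. Using this $M$ times gives the first of the relations
\begin{equation}
\alpha_M\reach\delta_v,\qquad\int|y|\,d\alpha_M(y)\le\frac R{\sqrt M}.
\label{eq:lln}
\end{equation}
The second holds because $\alpha_M$ is the law of the average of $M$ independent samples from $\alpha$. For the same reason $\alpha_M$ is supported in the same ball.

\emph{5) Transport.} Let $q\in\mathcal Q$ and $\mu=\sum_{j=0}^d\delta_{q^j}$. We claim that
\begin{equation}
\mu\reach\sum_{j=0}^d\delta_{2p^j}.
\label{eq:double}
\end{equation}
Apply step 4 to each of the vectors $v=2p^j-q^j$, with a common $R$. By step 3, choose $\omega$ with $\mu\reach\omega$ such that the convex hull $W$ of its atoms contains the balls of radius $R$ around all $q^j$. For rational $\eta\in(0,1)$,
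\[
\mu\reach\sum_{j=0}^d\Bigl((1-\eta)\delta_{q^j}+\frac\eta{d+1}\,\omega\Bigr).
\]
Consider the $j$th term, which has mass one. For $|y|\le R$, the point $q^j+y$ is a convex combination of $q^j$ and the atoms of $\omega$, with total weight $|y|/R$ on the latter. We assemble the population $(1-\eta)\,\delta_{q^j}*\alpha_M$ from these combinations. By \eqref{eq:lln}, this takes mass at most $M^{-1/2}$ from the atoms of $\omega$, and each atom can supply that much when $M$ is large. The remainder has mass $\eta$ and a centroid $w\in W$. By \eqref{eq:merge} and \eqref{eq:lln}, the $j$th term leads to
\[
(1-\eta)\delta_{2p^j}+\eta\delta_w\reach\delta_{(1-\eta)2p^j+\eta w}.
\]
The bounded set $W$ does not depend on $\eta$, so $\eta\to0$ gives \eqref{eq:double}.

\emph{6) The network.} For each $q\in\mathcal Q$, realize \eqref{eq:double} with $\eps=r$ by a finite sequence of topologies. It also serves a neighborhood of $q$, so finitely many sequences serve $\mathcal Q$. Let $N$ be a large common multiple of their population sizes. Let $\mathcal X$ be the compact set of profiles of $N(d+1)$ teams which can be split into clusters $0,\dots,d$ of $N$ teams each, with cluster $j$ within $r$ of $p^j$.

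For $x\in\mathcal X$ use the following plan. Merge each cluster, and apply a sequence which serves the resulting tuple. This gives new clusters within $r$ of the points $2p^j$. For each $j<d$, let one agent of cluster $j$ and one of cluster $j+1$ read each other once. This shifts the centroids by $O(1/N)$. Then merge each cluster again, using at least one full cycle. The union graph is connected, and for large $N$ the plan ends in the interior of $2\mathcal X$.

By truncation and compactness, a bounded number $L$ of steps suffices for all $x\in\mathcal X$. By equivariance we can continue from $2\mathcal X$ to $4\mathcal X$, and so on. The resulting network is bidirectional and uniformly rooted. After $h$ rounds the diameter is at least a positive constant times $2^h$. An agent moves by at most $\sqrt d\,\diam x$ in one step, so the diameter grows by at most the factor $1+2\sqrt d$ per step. Comparing time $t$ with the end of its round gives $\diam x(t)\ge C\,2^{t/L}$.
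\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Assume \eqref{eq:rest}. Let $y$ be the vector of the neighbors' values and $\bar y$ its arithmetic mean. If $z_1\le\bar y$, monotonicity gives
\[
z_1=\phi_k\bigl(z_1,y-(\bar y-z_1)\one\bigr)\le\phi_k(z_1,y)\le\phi_k(\bar y,y)=\bar y,
\]
and the case $z_1\ge\bar y$ is symmetric. Let $w^i$ be the displacement of agent $i$, let $b^i$ be the centroid of its neighbors, and let $d_i$ be their number. Summing over the axes of this agent gives $|w^i|^2\le\ip{w^i}{b^i-x^i}$. Let $\mathcal E(x)$ be the sum of $|x^i-x^j|^2$ over all edges. Since $\mathcal E(w)\le2\sum_id_i|w^i|^2$,
\[
\mathcal E(x+w)-\mathcal E(x)=\mathcal E(w)-2\sum_id_i\ip{w^i}{b^i-x^i}\le0.
\]
On a connected graph this bounds the diameter.

Now let \eqref{eq:rest} fail for $k=m+1$. Symmetry and equivariance imply \eqref{eq:rest} for $m\le2$. So $m\ge3$ and $d\ge m!\ge2m$. There is $y\in\R^m$ with $\sum_jy_j=0$, $\sum_jy_j^2=m$ and $\phi_k(0,y)>0$.

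For a large integer $L$, take one agent for each $v\in(\Z/L\Z)^m$ whose entries have sum $0$ or $1$. Join $v$ to $v+e_j$ whenever $v$ has sum $0$, where $e_j$ is the $j$th unit vector. This graph is connected and $m$-regular. Put $\zeta=e^{2\pi\mathrm i/L}$, and write $(m-1+\zeta)/m=\rho e^{\mathrm i\theta}$ with $0<\rho<1$. In $\C^m\subset\R^d$, place the agents with sum $0$ at
\[
x^v=m^{-1/2}(\zeta^{v_1},\dots,\zeta^{v_m}),
\]
and those with sum $1$ at $e^{-\mathrm i\theta}$ times this expression. All positions are unit vectors. The neighbors of $x^v$ have centroid $\rho x^v$, have inner product $\rho$ with $x^v$, and are pairwise equidistant. They are therefore the points $\rho x^v+su_j$, where $s=\sqrt{1-\rho^2}$ and the $u_j$ are unit vectors orthogonal to $x^v$ with mutual inner products $-1/(m-1)$.

Index $m!$ coordinates by the permutations $\pi$ of $1,\dots,m$. The vectors $\one/\sqrt{m!}$ and $(y_{\pi(j)})_\pi/\sqrt{m!}$, $j=1,\dots,m$, have the same Gram matrix as $x^v,u_1,\dots,u_m$. So we can give agent $v$ axes in which $x^v$ and the $u_j$ have these coordinates, padded with zeros. By symmetry and equivariance it then moves to $\lambda x^v$, where
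\[
\lambda=1+s\,\phi_k\Bigl(0,\;y-\frac{1-\rho}{s}\one\Bigr).
\]
As $L\to\infty$ we have $(1-\rho)/s\to0$, so $\lambda>1$ for large $L$. Equivariance gives $x(t)=\lambda^tx(0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:quadratic}]
Call $(x,x')$ a \emph{step} if some choice of frames takes $x$ to $x'$. Similarities map steps to steps, so we may assume $\bar x=0$. Let $\Gamma$ be the Gram matrix of the $2n$ positions, regarded as a symmetric matrix on $H\times\R^n$. Let $\Gamma_i$ be its part on $H\times\R$ which belongs to $x$ and $x'^i$. Expanding in the axes of agent $i$ shows that $\Gamma_i$ lies in the convex cone $C_i$ generated by the matrices
\[
(z,f^i(z))(z,f^i(z))^{\top},\qquad z\in H.
\]
This cone is closed, since by homogeneity it is generated by a compact set of matrices with positive trace. The same expansion gives
\begin{equation}
|x'^i-\bar x|\le C\sigma(x)
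\label{eq:stepbound}
\end{equation}
with $C$ independent of the dimension and of the frames.

We claim that for $d\ge n(n+1)/2$ the Gram matrices of steps are exactly the elements of the closed convex cone
\[
\mathcal C=\{\Gamma\succeq0:\Gamma_i\in C_i\text{ for all }i\}.
\]
Indeed, $\Gamma\in\mathcal C$ has rank at most $2n-1\le d$, so it is the Gram matrix of some pair $(x,x')$ in $\R^d$. By Carath\'eodory's theorem, $\Gamma_i$ is a sum of $d$ generators, some possibly zero. Use their vectors $(z,f^i(z))$ as coordinate rows. This gives $n+1$ points of $\R^d$ with the same Gram matrix as $x^1,\dots,x^n,x'^i$. An orthogonal map between the two configurations is the required frame of agent $i$.

We evaluate a quadratic form on a tuple of points by summing it over the coordinate rows. The result is a linear function of the Gram matrix, so it does not depend on the axes. Every linear function of the Gram matrix arises in this way.

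\emph{(c) implies (a).} Evaluation in the axes of agent $i$ gives $Q_i(x,x'^i)\ge0$. Summing \eqref{eq:cert} over the coordinates therefore gives $V(x')\le(1-\eps)V(x)$, with $\eps>0$ independent of the dimension and of the frames. So $\sigma(x(t))$ decays exponentially. By \eqref{eq:stepbound} the centroid converges at the same rate. This also proves the last assertion of the theorem.

\emph{(a) implies (b).} A step from $x$ to $g(x)$ can be followed by its image under $g$, and so on. If the ratio of $g$ is at least $1$, the diameter never decreases.

\emph{(b) implies (c).} Let $A\Gamma$ and $B\Gamma$ be the Gram matrices of $x$ and $x'$, each centered at its own centroid. Both are linear in $\Gamma$. Fix $\lambda\ge1$. By (b), the compact convex set
\[
\{\lambda A\Gamma-B\Gamma:\Gamma\in\mathcal C,\ \tr\Gamma=1\}
\]
does not contain $0$. By separation there are $\eps\in(0,1)$ and a quadratic form $V_\lambda$, invariant under translations, such that
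\begin{equation}
\lambda'V_\lambda(x)-V_\lambda(x')\ge\eps\tr\Gamma\ge\eps\,\sigma(x)^2
\label{eq:sep}
\end{equation}
for all steps and all $\lambda'$ with $|\lambda'-\lambda|\le\eps$.

Take any solution and put $\lambda=\limsup_t\sigma(x(t))^{2/t}$, which is finite by \eqref{eq:stepbound}. Suppose that $\lambda\ge1$. The sequence $(\lambda+\eps)^{-t}V_\lambda(x(t))$ tends to zero and is nonincreasing by \eqref{eq:sep}, so it is nonnegative. Now \eqref{eq:sep} with $\lambda'=\lambda-\eps$ shows that $V_\lambda(x(t))$ and $\sigma(x(t))^2$ are $O((\lambda-\eps)^t)$. This contradicts the definition of $\lambda$. Hence $\sigma(x(t))\to0$ for every solution. Since $V=V_1$ decreases strictly away from consensus and tends to zero along solutions, it is positive outside $\R\one$.

By \eqref{eq:sep}, the form $V(z)-V(w)-\frac\eps2(|z|^2+|w|^2)$ is positive on $\mathcal C\setminus\{0\}$ as a function of $\Gamma$. So it is an interior point of the dual cone of $\mathcal C$. This dual cone is the closure of the convex set of all forms $P+\sum_iQ_i(z,w_i)$ with $P\succeq0$ and $Q_i(z,f^i(z))\ge0$ on $H$. A convex set in finite dimension contains the interior of its closure. So our form has such a decomposition, which gives \eqref{eq:cert}.
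\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:complete}]
Summing over the axes of agent $i$ gives $|x'^i-\bar x|\le\kappa\sigma(x)$. Hence both $\sigma(x')$ and the displacement of the centroid are at most $\kappa\sigma(x)$. This proves the bound, and convergence for $\kappa<1$.

Choose $z\in H$ with $\sigma(z)=1$ and $\phi_n(z)=\kappa$. The average of $(z,\kappa)(z,\kappa)^\top$ over all permutations of the entries of $z$ belongs to every $C_i$. It is the Gram matrix of a centered regular simplex of circumradius $1$, together with a vector of length $\kappa$ orthogonal to it. Now let $x$ and $x'$ be centered regular simplices of circumradii $1$ and $\kappa$ in orthogonal subspaces. Their Gram matrix lies in $\mathcal C$, so $(x,x')$ is a step for $d\ge n(n+1)/2$. Since $x'$ is a scaled copy of $x$, the step can be repeated, and $\sigma(x(t))=\kappa^t$.
\end{IEEEproof}

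\end{document}
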